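# What Are Match Probabilities Worth for Progressive Recall?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online entity resolution (ER) strategy uses noisy match probabilities to choose questions for an oracle, and tries to reveal many duplicates early. Firmani, Saha and Srivastava compare such a strategy with the ideal one after every positive answer, and state an $O(\sqrt n)$ approximation for $n$ records. We ask how much of this guarantee is owed to the probabilities. With no probabilities at all, the optimal factor is $\Theta(n^{1/3})$ for a single run and $\Theta(n^{1/4})$ for the average recall curve. With a constant level of noise, both factors fall to $\Theta(\log n)$. Under the planted clique hypothesis, however, polynomial-time strategies obtain none of this improvement: their optimal factors remain $\Theta(n^{1/3})$ and $\Theta(n^{1/4})$. We also determine the optimal factor as a function of the false positive rate. In the regime that Firmani et al. fit to real data, it is constant and attainable in polynomial time.

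## 1. INTRODUCTION

Entity resolution groups the records of a data set by the entity they describe. When an oracle answers questions about pairs of records, transitivity makes some answers far more useful than others, since one positive answer can attach a record to a whole cluster. Firmani, Saha and Srivastava [4] captured this in *progressive recall*. Their ideal strategy $s^*$ completes the clusters from largest to smallest. Their practical strategies imitate it using estimated match probabilities, which we call *scores*.

For an illustration, take a bibliography of a million records, in which one article appears 100 times and every other article twice. After 99 positive answers, $s^*$ knows 4,950 matching pairs. A strategy that has missed the large cluster knows 99. Suppose that the scores of matching pairs are uniform in $(\frac12,1]$, and all other scores are uniform in $(0,1]$. There are three natural ways to look for the large cluster.

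- We can sum the scores at each record, as in [4, 17]. Membership in the large cluster adds about 25 to a sum whose standard deviation is about 290, so this reveals little.
- We can ignore the scores and ask random pairs. About 1% of the matching pairs lie in the large cluster, so we reach it after about 100 positive answers.
- We can search for 100 records whose mutual scores all exceed $\frac12$. This almost certainly identifies the cluster before any question is asked, but it is a clique search.

The scores thus contain the answer. We ask whether an efficient strategy can extract enough of it to beat one that never reads them.

### 1.1 Contributions

Firmani et al. show that the strategies of Wang et al. [18] and Vesdapunt et al. [17] can lose factors of $\Omega(n)$ and $\Omega(\sqrt n)$, respectively. They state an $O(\sqrt n)$ bound for their own hybrid strategy. We know of no better bound for this measure, and of no lower bound that covers all strategies. Table 1 lists the optimal factors established here.

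| Scores | Running time | Single run | Average curve |
|---|---|---|---|
| none | any | $\Theta(n^{1/3})$ | $\Theta(n^{1/4})$ |
| constant noise | polynomial† | $\Theta(n^{1/3})$ | $\Theta(n^{1/4})$ |
| constant noise | unrestricted | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $(\alpha,\beta)$ noise of [4] | unrestricted | $\Theta\big(1+\frac{\log n}{\log(3n/\beta)}\big)$ | same |
| $(\alpha,\beta)$ noise, $\beta\le n^{1-\varepsilon}$ | polynomial | $\Theta(1)$ | $\Theta(1)$ |

Table 1: Optimal factors, in the worst case over clusterings. Only the lower bounds in row † assume the planted clique hypothesis.

First, we improve $O(\sqrt n)$ to $O(n^{1/3})$ and $O(n^{1/4})$ without using any scores. The same strategy earns, in expectation, at least $8/9$ of the ideal area under the curve of recall against positive answers. This area is the objective of Problem 1 in [4].

Second, we give a node ordering that uses the scores optimally, up to constant factors. For the parameters $\alpha\le n/2$ and $\beta=O(\log n)$ studied in [4], it improves $O(\sqrt n)$ to $O(1)$ in polynomial time.

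Third, we prove matching lower bounds. The main one shows that, under constant noise, efficient use of the scores gains at most a constant factor in the worst case. It follows that the edge ordering of [4] is optimal among polynomial-time strategies for the noise in our example, up to constants.

Fourth, we show that a gap persists when negative answers are charged too. There are inputs on which exhaustive search earns the whole ideal area, while polynomial-time strategies earn an $O(\log^2 n/n)$ fraction of it.

### 1.2 Related Work

**Progressive ER.** Our model and measures come from [4]. Later work develops progressive blocking [5] and schema-agnostic orderings [16], but does not determine the approximation factors studied here.

**Total number of questions.** Mazumdar and Saha [11, 12] bound the cost of complete resolution when scores are drawn from two distributions. Proposition 3 borrows their idea of trusting the scores once a cluster has logarithmic size. For a faulty oracle, they use heavy subgraphs and point to planted clique as a barrier [13]. Our oracle never errs, so complete resolution is computationally easy. The hardness lies entirely in the order of discovery.

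**Planted clique.** Hirahara and Shimizu [8, 9] amplify hardness by embedding a small instance at random in a large one, and proving concentration of the success probability. Nagda and Raghavendra [14] determine the best additive distinguishing advantage. We need a multiplicative bound for events that are much rarer than this advantage. Lemma 5 proves one using the embedding idea of [8, 9], the common neighborhood of guessed clique vertices as in [2], and Shearer's entropy argument [3]. Rácz and Schiffer [15] bound the chance of probing a clique pair when the graph is hidden. Our strategies see the whole graph.

### 1.3 Outline

Section 2 defines the measures and the noise. Section 3 describes the strategies, and Section 4 analyzes them. Section 5 proves the lower bounds. The paper is theoretical, and constants are not optimized.

## 2. PROBLEM FORMULATION

A set $V$ of $n$ records is partitioned into unknown clusters $c_1,\dots,c_k$, with $|c_1|\ge\dots\ge|c_k|$ and $|c_1|\ge2$. Two records *match* if they share a cluster, and $E^+$ is the set of matching pairs. The oracle tells us whether a given pair matches. The connected components of the positive answers so far are called *$T$-clusters*. A pair is *inferable* if it lies within one $T$-cluster, or joins two that a negative answer separates.

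A *strategy* is a possibly randomized algorithm that asks non-inferable pairs until none remains. It receives exactly $n-k$ positive answers. Cluster $c_i$ has *length* $\ell_i=|c_i|-1$, the number of positive answers it takes, and *weight* $w_i=\binom{|c_i|}2$. Note that $\ell_i^2/2\le w_i\le\ell_i^2$. We write
$$\lambda(\sigma)=\sum_{i:\,\ell_i\ge\sigma}\ell_i .$$

### 2.1 Progressive Recall

Let $F(t)$ be the number of inferable matching pairs after the $t$-th positive answer, for $1\le t\le n-k$. Let $F^*(t)$ be its value for $s^*$, which is the largest possible [4]. Section 5.2 of [4] measures a strategy by $F^*(t)/F(t)$. As in Propositions 1 and 2 there, we take the worst $t$.

Since $F$ is random, there are two natural factors. Put $R=\max_t F^*(t)/F(t)$, and define
$$\rho=\max_{\text{clusterings}}\mathsf E[R],\qquad \bar\rho=\max_{\text{clusterings}}\ \max_t\frac{F^*(t)}{\mathsf E[F(t)]}.$$
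The first judges each run at its worst moment. The second judges the curve averaged over runs. By Jensen's inequality, $\bar\rho\le\rho$.

The area measure of [4] is $\texttt{benefit}^+=\sum_{t\le n-k}F(t)\big/\sum_{t\le n-k}F^*(t)$. Replacing $F(t)$ by $F_{\rm all}(t)$, the number of inferable matching pairs after $t$ questions with any answers, gives $\texttt{benefit}$.

LEMMA 1. *For every strategy and every $t$,*
$$t\le F(t)\le F^*(t)\le\sum_{\sigma=1}^t\min\{t,\lambda(\sigma)\}\le t^2 .$$

PROOF. Let the $T$-clusters contain $r_1,r_2,\dots$ positive answers, so that $\sum r_j=t$. They contain $\sum r_j(r_j+1)/2$ pairs. This is at least $t$, and at most $\sum r_j^2=\sum_{\sigma\le t}\sum_{j:\,r_j\ge\sigma}r_j$. The inner sum is at most $t$. It is also at most $\lambda(\sigma)$, since it counts only answers within clusters of length at least $\sigma$. The same bounds apply to $s^*$. □

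In particular $R\le n$. Grouping the terms dyadically gives, for any integer $x\ge1$ and $\sigma_j=2^jx$,
$$F^*(t)\le xt+\sum_{j\ge0:\ \sigma_j\le t}\sigma_j\min\{t,\lambda(\sigma_j)\}.\tag{1}$$

### 2.2 Edge Noise

Every pair receives an independent score $p(u,v)\in[0,1]$, drawn from $\mathcal D_+$ if it matches and from $\mathcal D_-$ otherwise [4, 11]. The strategy sees all scores and knows both distributions. We use two properties of the noise.

- It is *separated at level $b$* if some scores are designated *high*, a non-matching score is high with probability at most $b$, and a matching score is high with probability at least $b+\delta$. Here $\delta>0$ is a constant, while $b>0$ may depend on $n$.
- It has *overlap $q>0$* if $\mathcal D_-=q\mathcal D_++(1-q)\mathcal D_0$ for some distribution $\mathcal D_0$. Overlap 1 amounts to having no scores.

*Constant noise* is separated and has constant overlap. The noise in our example, which we call *half-overlap noise*, has $b=\delta=q=\frac12$.

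In the *$(\alpha,\beta)$ noise* of [4], a matching score falls below $0.7$ with probability $\alpha/n$, and a non-matching score exceeds $0.1$ with probability $\beta/n$. We take each distribution to be uniform on either side of its threshold, with $\alpha\le n/2$ and $0<\beta\le0.9n$. Calling scores above $0.7$ high gives separation with $b=\beta/(3n)$ and $\delta=\frac15$. The density of $\mathcal D_+$ is at most $10/3$, and that of $\mathcal D_-$ is at least $\beta/(0.9n)$. Hence this noise also has overlap $\beta/(3n)$.

### 2.3 Oracle Problem

PROBLEM 1. *For a given noise, determine the smallest $\rho$ and $\bar\rho$ over all strategies, and over polynomial-time strategies.*

Let $\mathcal G(m,q)$ be the random graph on $[m]$ with edge probability $q$. Let $\mathcal G(m,q,\omega)$ be the same graph with a clique added on a uniformly random set of $\omega$ vertices. For a constant $0<q\le\frac12$, we use the following standard assumption [6, Hypothesis 1].

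HYPOTHESIS $\mathrm{PC}_q$. *Let $\limsup \log\omega_m/\log m<\frac12$. For every sequence of randomized polynomial-time tests between $\mathcal G(m,q)$ and $\mathcal G(m,q,\omega_m)$, the sum of the two error probabilities has limit inferior at least 1.*

The tests may depend non-uniformly on $m$. Half-overlap noise requires only the usual case $q=\frac12$. Whenever we use $\mathrm{PC}_q$, we assume that $\mathcal D_+$ and $\mathcal D_0$ can be sampled in polynomial time.

## 3. ORACLE STRATEGIES

**Seed ordering.** Algorithm 1 ignores the scores. It resembles random pivoting [1], but starts each cluster from a random matching pair instead of a random record.

```
Algorithm 1  s_seed
1: U ← V
2: while U contains an unasked pair do
3:     ask a uniformly random unasked pair (u, v) of U
4:     if the answer is positive then
5:         for x in U, in random order: ask (u, x) unless inferable
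6:         remove the T-cluster of u from U
```

Each seed is uniform among the matching pairs in $U$. So the non-singleton clusters are completed one at a time, each drawn with probability proportional to its weight among those remaining. Equivalently, they are completed in increasing order of independent exponential variables $X_i$ with rates $w_i$.

**Edge ordering.** With an unrestricted window, the strategy $s_{\rm edge}$ of [4] asks the non-inferable pair of largest benefit. The benefit of $(u,v)$ is $p(u,v)$ times the product of the sizes of the two $T$-clusters.

PROPOSITION 1. *If $\mathcal D_+$ is continuous and supported in $(\frac12,1]$, then the curve $F$ has the same distribution for $s_{\rm edge}$ and $s_{\rm seed}$, whatever $\mathcal D_-$ is.*

PROOF. Negative answers change neither the benefit nor the inferability of a matching pair. So the next positive answer is always the non-inferable matching pair of largest benefit. As in [4, Proposition 3], a pair extending a started cluster has benefit above 1, while a pair in an untouched cluster has benefit at most 1. Clusters are therefore completed one at a time, in decreasing order of their largest score $P_i$. If $\Phi$ is the distribution function of $\mathcal D_+$, the variables $-\ln\Phi(P_i)$ are independent exponentials with rates $w_i$. □

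**Dense ordering.** Suppose the noise is separated at level $b$. Put
$$\theta=b+\delta/2,\qquad L=\Big\lceil C\Big(1+\frac{\ln n}{\ln(2/b)}\Big)\Big\rceil,$$
where $C$ is a sufficiently large constant depending on $\delta$. A set $A$ is *dense* if $|A|\ge L$ and at least $\theta\binom{|A|}2$ of its pairs are high. For a set $S$ of $L$ records, let $\Gamma(S)$ consist of the records outside $S$ that have at least $\theta L$ high pairs with $S$.

```
Algorithm 2  s_dense
1: U ← V; O ← empty list
2: while Γ(S) ∩ U is dense for some S ⊆ V with |S| = L do
3:     A ← a largest dense set of this form
4:     order A so that every prefix of at least L records is dense
5:     append A to O as a block; U ← U \ A
6: append U to O in any order
7: for v in O do
8:     ask v against one record of each earlier T-cluster,
       stopping at a positive answer
```

For line 4, repeatedly delete a record with the fewest high pairs in the remaining set, and reverse the order of deletion. Such a deletion never lowers the fraction of high pairs. Lines 7–8 are the node insertion of [17]. The running time is $n^{L+O(1)}$.

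## 4. ANALYSIS OF STRATEGIES

### 4.1 Progressive Recall Without Scores

We bound each term of (1) separately. Fix an integer $\sigma\ge1$, and call a cluster *big* if its length is at least $\sigma$. We refer to the $\tau$-th positive answer as *position* $\tau$.

LEMMA 2. *Let $0<y\le\sigma$. With probability at least $1-160ny^2/\sigma^3$, the strategy $s_{\rm seed}$ satisfies $F(t)\ge \frac y{32}\min\{t,\lambda(\sigma)\}$ for all $t\ge\sigma$.*

PROOF. Put $\nu=2ny^2/\sigma^3$. We may assume that $\nu\le1$ and that big clusters exist. They are $c_1,\dots,c_a$ for some $a$. Call a cluster *small* if its length is below $y$. Then $\sum_{\rm small}\ell_iw_i\le ny^2$.

For $j\le a$, let $Y_j$ be the total length of the small clusters that precede $c_j$. Given $X_j$, the small clusters precede $c_j$ independently, $c_i$ with probability at most $w_iX_j$. Since $\mathsf E[X_j]\le2/\sigma^2$ and $\mathsf E[X_j^2]\le8/\sigma^4$,
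$$\mathsf E[Y_j^2]\le \mathsf E\big[y\cdot ny^2X_j+(ny^2X_j)^2\big]\le y\nu\sigma+2\nu^2\sigma^2\le3\nu\sigma^2 .$$
Hence $Y_j\le j\sigma/4$ for every $j$, except with probability at most $\sum_j48\nu/j^2\le80\nu$.

Assume these inequalities, and let $u=\min\{t,\lambda(\sigma)\}$, so that $u\ge\sigma$. A cluster that starts by position $u$ is preceded by total length less than $u$. It is thus preceded by fewer than $u/\sigma$ big clusters, and not by all of them. So it precedes some $c_j$ with $j\le\min\{a,\lceil u/\sigma\rceil\}$. Applying this to the last small cluster that starts by position $u$, we see that small clusters occupy at most $\lceil u/\sigma\rceil\sigma/4\le u/2$ of the first $u$ positions.

At least $u/2$ of these positions therefore belong to clusters of length at least $y$. If at least $u/4$ of them belong to completed clusters, then $F(u)\ge yu/8$. Otherwise the unfinished cluster holds at least $u/4$ of them, and $F(u)\ge u^2/32\ge yu/32$. □

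LEMMA 3. *For $t\ge\sigma$, the strategy $s_{\rm seed}$ satisfies $\mathsf E[F(t)]\ge\frac\sigma{16}(\sigma/n)^{1/3}\min\{t,\lambda(\sigma)\}$.*

PROOF. Again we may assume that $u=\min\{t,\lambda(\sigma)\}\ge\sigma$. Put $y=\frac\sigma4(\sigma/n)^{1/3}$ and $z_i=\min\{\ell_i,u/2\}$. Call the draw of a cluster *early* if the cluster starts by position $\lceil u/2\rceil$. Whether a draw is early depends only on the previous draws. An early cluster receives at least $z_i$ of the first $u$ positions, and the early clusters cover the first $\lceil u/2\rceil$ positions. Thus
$$F(u)\ge\tfrac12\sum_{\rm early}z_i^2,\qquad\sum_{\rm early}z_i\ge u/2 .$$

At an early draw some big cluster remains. It has $w_i\ge\sigma^2/2$ and $z_i\ge\sigma/2$. Also $y\le\sigma/4$, so any cluster with $z_i<y$ has $z_i=\ell_i$. Summing over the remaining clusters,
$$\sum_iw_iz_i(z_i-y)\ \ge\ \frac{\sigma^4}{16}-ny^3\ =\ \frac{\sigma^4}{16}-\frac{\sigma^4}{64}\ >\ 0 .$$
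So, given the past, the drawn cluster satisfies $\mathsf E[z^2]\ge y\,\mathsf E[z]$. Summing over the early draws gives $\mathsf E[F(u)]\ge yu/4$. □

THEOREM 1. *On every clustering, $s_{\rm seed}$ satisfies $\Pr[R>203x]\le550n/x^3$ for every integer $x\ge1$. Hence $\rho=O(n^{1/3})$. Moreover, $\bar\rho\le80n^{1/4}$.*

PROOF. For the tail bound we may assume $x^3\ge n$. Apply Lemma 2 to every $\sigma_j=2^jx\le n$, with $y_j=2^{5j/4}\le\sigma_j$. The failure probabilities sum to at most $(160n/x^3)\sum_j2^{-j/2}\le550n/x^3$. If none of the failures occurs, then (1) and $F(t)\ge t$ give
$$R\le x+32x\sum_j2^{-j/4}\le203x .$$
Summing the tail bounds $\rho$. Finally, (1) and Lemma 3 with $x=\lceil n^{1/4}\rceil$ give
$$\frac{F^*(t)}{\mathsf E[F(t)]}\le x+16(n/x)^{1/3}\sum_j2^{-j/3}\le80n^{1/4}.\qquad\square$$

PROPOSITION 2. *On every clustering, $s_{\rm seed}$ has $\mathsf E[\texttt{benefit}^+]\ge8/9$.*

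PROOF. When clusters are grown one at a time, one record per answer,
$$\sum_tF(t)=\sum_i\frac{w_i(\ell_i+2)}3+\sum_{i\text{ before }j}w_i\ell_j.\tag{2}$$
The first sum does not depend on the order. Take two non-singleton clusters with $y=|c_j|/|c_i|\le1$, and put $z=w_j/w_i\le y^2$. Their term is $w_i\ell_j$ under $s^*$. Under $s_{\rm seed}$ it is multiplied by $y$ with probability $z/(1+z)$, and is otherwise unchanged. The expected multiplier is
$$\frac{1+yz}{1+z}\ge\frac{1+y^3}{1+y^2}\ge\frac89 .$$
The last step holds because $1-8y^2+9y^3$ is positive at its minimizer $y=16/27$ on $[0,1]$. □

These measures do not charge for negative answers, but the guarantees do not depend on asking many of them. Complete resolution needs at least $n-k+\binom k2$ questions [4], and scores let us come within a logarithmic factor of this.

PROPOSITION 3. *Under separated noise, a polynomial-time variant of $s_{\rm seed}$ has $\rho=O(n^{1/3})$ and $\bar\rho=O(n^{1/4})$, and asks $n+O(k^2\log n)$ questions in expectation.*

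PROOF. Let $L'=\lceil8\delta^{-2}\ln n\rceil$. In line 5, once $L'$ members of the cluster are known, skip every record that has fewer than $\theta L'$ high pairs with those members. At the end, ask any pairs that remain non-inferable.

The unmodified run is independent of the scores. By Hoeffding's inequality, each of its at most $n^2$ tests misjudges membership with probability at most $e^{-\delta^2L'/2}\le n^{-4}$. So with probability at least $1-n^{-2}$ all tests are correct, and the two runs have the same curve $F$. The exceptional event changes $\mathsf E[R]$ by at most $1/n$, $\mathsf E[F(t)]$ by at most $F^*(t)/n^2$, and the expected number of questions by at most 1.

Suppose a search for a seed begins with $|U|=m\ge2k$. The remaining weight $W$ satisfies $2W\ge m^2/k-m\ge m^2/(2k)$. The search therefore takes at most $\binom m2/W\le2k$ questions in expectation. If it selects $c_i$, then finding $L'$ members or exhausting $U$ takes at most $2L'm/|c_i|$ questions in expectation. Moreover,
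$$\mathsf E\big[m/|c_i|\big]=\frac m{2W}\sum_{c_i\subseteq U}\ell_i\le\frac{m^2}{2W}\le2k .$$
There are at most $k$ such searches. When all tests are correct, the questions that pass a test are positive, so there are at most $n$ of them. The questions asked after $|U|<2k$, including the final pass, number $O(k^2)$. □

### 4.2 Progressive Recall With Scores

THEOREM 2. *If the noise is separated at level $b$, then $s_{\rm dense}$ has*
$$\rho=O\Big(1+\frac{\log n}{\log(2/b)}\Big).$$

PROOF. The relative entropy of Bernoulli$(b+\delta/4)$ from Bernoulli$(b)$ is at least $\max\{\delta^2/8,\ \frac\delta4\ln\frac1b-\ln2\}$. So the Chernoff bound gives a constant $\eta=\eta(\delta)>0$ with
$$\Pr\big[\mathrm{Bin}(N,b)\ge(b+\delta/4)N\big]\le(b/2)^{\eta N}.\tag{3}$$

*Dense sets contain many matches.* By (3), the probability that some set of $r\ge L$ records has more than $(b+\delta/4)\binom r2$ high non-matching pairs is at most
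$$\sum_{r\ge L}n^r(b/2)^{\eta\binom r2}\le\sum_{r\ge2}n^{-r}\le2n^{-2}.$$
Since $R\le n$, this event contributes $O(1)$ to $\mathsf E[R]$. Outside it, every dense set of $r$ records contains at least $\frac\delta4\binom r2\ge\delta r^2/16$ matching pairs.

*Large clusters are usually good.* For each cluster $c$ with $|c|\ge8L$, fix in advance a set $S_c$ of $L$ of its records. Call $c$ *good* if

1. $\Gamma(S_c)\subseteq c$;
2. $|\Gamma(S_c)|\ge|c|/4$;
3. every subset of $c$ with at least $|c|/8$ records is dense.

By (3), condition 1 fails with probability at most $n^{-3}$. The records of $c\setminus S_c$ enter $\Gamma(S_c)$ independently, each with probability at least $1-e^{-\delta^2L/2}\ge\frac34$. By Hoeffding's inequality, condition 2 fails with probability at most $e^{-|c|/4}$. Each subset in condition 3 has at least $L|c|/32$ pairs, so that condition fails with probability at most $2^{|c|}e^{-\delta^2L|c|/64}\le e^{-|c|/4}$.

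Let $n_\sigma$ count the records in clusters of size at least $\sigma$, and let $n'_\sigma$ count those among them in good clusters. Let $Z$ be the number of $\sigma\in[n]$ with $n'_\sigma<n_\sigma/2$. By Markov's inequality,
$$\mathsf E[Z]\le8L+\sum_{\sigma=8L}^n2\big(n^{-3}+2e^{-\sigma/4}\big)=O(L).$$
List the records of good clusters by non-increasing cluster size. Let $g(j)$ be the cluster size of the $j$-th record, or 0 past the end of the list. Since $\lambda(\sigma)\le n_\sigma$, Lemma 1 gives
$$F^*(t)\le Zt+2\sum_{\sigma\ge1}\min\{t,n'_\sigma\}=Zt+2\sum_{j\le t}g(j).\tag{4}$$

*Early blocks are large.* Suppose $g(8\tau-7)>0$. The good clusters of size at least $g(8\tau-7)$ hold at least $8\tau-7$ records. Their disjoint sets $\Gamma(S_c)$ therefore hold more than $2(\tau-1)$ records. While the list $O$ has fewer than $\tau$ records, one of these sets has more than half of its records in $U$. That part is dense by condition 3, and is a candidate in line 3. Hence the $\tau$-th record of $O$ lies in a block of size at least $g(8\tau-7)/8$.

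*Bounding $R$.* For $t<2L$, Lemma 1 gives $F^*(t)/F(t)<2L$. Let $t\ge2L$. By the $t$-th positive answer, the first $t$ records of $O$ are completely resolved.

If some block has at least $t/2$ records among them, these records form a dense prefix of the block. Then $F(t)\ge\delta t^2/64\ge\delta F^*(t)/64$. Otherwise, every block that meets the first $\lceil t/2\rceil$ records lies entirely within the first $t$. A block of size $r$ contributes at least $\delta r/16$ matching pairs per record, so
$$F(t)\ge\frac\delta{128}\sum_{\tau\le\lceil t/2\rceil}g(8\tau-7)\ge\frac\delta{1024}\sum_{j\le t}g(j).$$
With (4) and $F(t)\ge t$, all cases give $R\le2L+Z+2048/\delta$. Taking expectations completes the proof. □

## 5. LIMITS OF ALL STRATEGIES

The hard inputs resemble our example, with one cluster of size $\omega$ among many pairs and singletons. The pairs make exploration costly: a strategy runs into one about every $O(n)$ plausible questions. To do well, it must therefore produce a short list of questions that touches the large cluster.

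Write $\mathcal G_{12}(m,q,\omega)$ for $\mathcal G(m,q,\omega)$ conditioned on the planted clique containing vertices 1 and 2.

### 5.1 From Strategies to Guesses

LEMMA 4. *Let the noise have overlap $q$. Let $n$ be large, $m=\lfloor n/4\rfloor$ and $2\le\omega\le m$. Every strategy yields a randomized algorithm $\mathcal A$ on graphs with vertex set $[m]$, polynomial-time if the strategy is, with these properties.*

*a. It accepts $\mathcal G(m,q)$ with probability at most $400\omega/(qn)$.*

*b. If it accepts $\mathcal G_{12}(m,q,\omega)$ with probability $\pi$, and $h=\binom\omega2\pi$, then*
$$\rho\ge\frac{(1-h)\,\omega}2,\qquad\bar\rho\ge\frac1{2/\omega+h}.$$

PROOF. Consider a random matching $M$ of a graph $B$ on at most $n$ vertices, drawn with probability proportional to $z^{|M|}$. Its normalizing sum $\Xi$ obeys the usual recursion [7],
$$\Xi(B)=\Xi(B-u)+z\sum_{v\sim u}\Xi(B-u-v)\le(1+zn)\,\Xi(B-u).$$
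Consequently, for every vertex $u$ and every edge $uv$ of $B$,
$$\Pr[u\text{ is unmatched}]\ge\frac1{1+zn},\qquad\Pr[uv\in M]\ge\frac z{(1+zn)^2}.\tag{5}$$
On the complete graph on $V$ with $z=1/n$, at most $n/2$ records are matched in expectation. So the event $\mathcal E$ that at least $m$ records are unmatched has probability at least $1/3$.

On input $X$, the algorithm $\mathcal A$ proceeds as follows.

1. Draw this matching $M$ conditioned on $\mathcal E$, by first drawing its size.
2. Copy $X$ onto the unmatched records by a uniformly random injection. Add the edges of $M$. Add each pair not yet determined with probability $q$. Call the resulting graph $G$.
3. Draw scores from $\mathcal D_+$ on the edges of $G$, and from $\mathcal D_0$ elsewhere.
4. Run the strategy, answering positively exactly on $M$, until it halts or has received $\omega-1$ positive answers.

An edge of $X$ is *listed* if its image is asked. The algorithm accepts if $\{1,2\}$ is listed.

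*Part a.* When $X\sim\mathcal G(m,q)$, all pairs outside $M$ enter $G$ independently with probability $q$. We first analyze this experiment without conditioning on $\mathcal E$. Call an edge of $G$ *live* if it is unasked and neither endpoint has received a positive answer.

The likelihood of $G$ given $M\subseteq G$ is proportional to $q^{-|M|}$. Condition on $G$, the scores, the strategy's coins and the answers so far. The undiscovered part of $M$ is then a random matching of the live edges, of the kind above, with $z=1/(qn)$. By (5), a live question is answered positively with probability at least
$$\frac{q}{n(1+q)^2}\ge\frac q{4n}.$$
There are fewer than $\omega$ positive answers, so the expected number of live questions is at most $4\omega n/q$. Conditioning on $\mathcal E$ multiplies this bound by at most 3.

Every listed edge was live when asked. By symmetry, $\{1,2\}$ is listed with probability at most $12\omega n/\big(q\binom m2\big)\le400\omega/(qn)$.

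*Part b.* Let $X\sim\mathcal G(m,q,\omega)$, and let $K$ be the image of the planted clique. The scores now have exactly the right distribution for the clustering made of $K$, the edges of $M$, and singletons. The simulated run agrees with the true run on this clustering until a pair within $K$ is asked. By symmetry and a union bound, this happens during the simulation with probability at most $h$.

If it does not happen, the first $\omega-1$ positive answers of the true run all lie in $M$. Then $F(\omega-1)=\omega-1$, whereas $F^*(\omega-1)=\binom\omega2$. Averaged over the random clustering, we get $\mathsf E[R]\ge(1-h)\omega/2$ and $\mathsf E[F(\omega-1)]/\binom\omega2\le2/\omega+h$. Each inequality therefore holds for some fixed clustering. □

### 5.2 Guessing a Pair of the Clique

The acceptance probabilities in Lemma 4 are polynomially small, so $\mathrm{PC}_q$ does not apply to them directly. Repetition alone does not help, because the acceptances might come from a few exceptional graphs. The next proof uses a random embedding to spread them over almost all graphs.

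LEMMA 5. *Assume $\mathrm{PC}_q$, and fix $0<\varepsilon<\frac12$. Let $2\le\omega\le m^{1/2-\varepsilon}$ and $\gamma\ge m^{-2}$ depend on $m$. Suppose a randomized polynomial-time algorithm $\mathcal A$, possibly non-uniform, accepts $\mathcal G(m,q)$ with probability at most $\gamma$. Then, for all large $m$, it accepts $\mathcal G_{12}(m,q,\omega)$ with probability at most $100\gamma/q$.*

PROOF. Suppose the conclusion fails for infinitely many $m$, and consider such an $m$. Put $\kappa=\omega-2$, $N=\lceil m^{1-\varepsilon}\rceil$ and $d=(m-2)q^2$. Given a graph $H$ on $[N]$, build a graph on $[m]$ as follows.

1. Include the edge $\{1,2\}$. Include every other pair that meets $\{1,2\}$ with probability $q$. Call this outcome $\xi$, and let $D$ be the common neighborhood of 1 and 2. Reject unless $d/2\le|D|\le(1+1/\omega)d$.
2. Copy $H$ into $D$ by a uniformly random injection $\phi$. Include each pair not yet determined with probability $q$.
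3. Run $\mathcal A$ on the result.

Let $f(H)$ be the probability of acceptance.

*The mean of $f$ without a clique.* If $H\sim\mathcal G(N,q)$ then, apart from the rejection in step 1, we have built $\mathcal G(m,q)$ conditioned on one edge. Hence $\mathsf E[f(H)]\le\gamma/q$.

*The mean of $f$ with a clique.* Let $H\sim\mathcal G(N,q,\kappa)$, let $K'$ be the image of its clique, and put $\mu=\mathsf E[f(H)]$. Consider a value of $(\xi,K')$ with $K'\subseteq D$ and $|D|$ in the allowed range. Writing $\Pr[\xi]$ for the probability in step 1, this value has probabilities
$$\frac{\Pr[\xi]}{\binom{|D|}\kappa}\qquad\text{and}\qquad\frac{\Pr[\xi]\,q^{-2\kappa}}{\binom{m-2}\kappa}$$
in our construction and in $\mathcal G_{12}(m,q,\omega)$, respectively. The second is at most $(|D|/d)^\kappa\le e$ times the first. Given $(\xi,K')$, the two graphs have the same distribution.

In $\mathcal G_{12}(m,q,\omega)$ we have $|D|=\kappa+\mathrm{Bin}(m-\omega,q^2)$. Since $d/\omega=\Omega(m^{1/2+\varepsilon})$, Hoeffding's inequality puts $|D|$ outside the range with probability at most $e^{-\Omega(m^{2\varepsilon})}$. Therefore
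$$\mu\ge e^{-1}\big(100\gamma/q-e^{-\Omega(m^{2\varepsilon})}\big)\ge30\gamma/q .$$

*Concentration of $f$ with a clique.* We use the relative entropy form of Shearer's inequality. Let $Q$ be a product distribution, and let $P$ be any distribution on the same coordinates. If an independent random set $I$ contains each coordinate with probability at most $r$, then
$$\mathsf E_I\,\mathrm{KL}(P_I\|Q_I)\le r\,\mathrm{KL}(P\|Q).\tag{6}$$
To see this, expand $\mathrm{KL}(P_I\|Q_I)$ by the chain rule. By convexity, each term can only increase when conditioned on all earlier coordinates. Averaging over $I$ gives (6).

Since $f$ is invariant under relabeling, we may fix the clique of $H$ to be $[\kappa]$. Let $Y$ consist of $\xi$ and the restriction of $\phi$ to $[\kappa]$. Let $Z$ be the vector of edge indicators for the pairs of $[m]\setminus\{1,2\}$ that are not inside $K'$.

Given a value of $Y$ that passes step 1, $Z$ has a product distribution and is independent of the rest of $\phi$. Acceptance depends only on $Y$, $Z$ and the coins of $\mathcal A$. So, given $Y$ and acceptance, the rest of $\phi$ is still uniform and independent of $Z$. The non-clique pairs of $H$ are the coordinates of $Z$ inside the image of $\phi$. Every coordinate has an endpoint outside $K'$, and so it is selected with probability at most $N/|D|\le2N/d$.

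Let $P$ denote the experiment conditioned on acceptance, and $Q$ the unconditioned experiment. Convexity, then (6), and then the chain rule give
$$\mathrm{KL}(P_H\|Q_H)\le\frac{2N}d\,\mathsf E_{Y\sim P}\,\mathrm{KL}(P_{Z|Y}\|Q_{Z|Y})\le\frac{2N}d\,\mathrm{KL}(P\|Q)=\frac{2N}d\ln\frac1\mu .$$
This is $O(m^{-\varepsilon}\log m)$. The density of $P_H$ with respect to $Q_H$ is $f/\mu$, so Pinsker's inequality gives $\mathsf E|f(H)/\mu-1|=o(1)$. Thus $f(H)\ge15\gamma/q$ with probability $1-o(1)$.

*The test.* Estimate $f(H)$ from $m^5$ repetitions. The error is below $\gamma/q$ with probability $1-o(1)$. Report a clique if the estimate exceeds $11\gamma/q$. With a clique, this errs with probability $o(1)$. Without one, Markov's inequality bounds the error probability by $\frac1{10}+o(1)$. Since $\kappa\le N^{1/2-\varepsilon/2}$, this contradicts $\mathrm{PC}_q$. □

### 5.3 Optimal Factors

THEOREM 3. *We have $\rho=\Omega(n^{1/3})$ and $\bar\rho=\Omega(n^{1/4})$*

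*a. for every strategy that has no scores;*

*b. assuming $\mathrm{PC}_q$, for every polynomial-time strategy under any noise with overlap $q$.*

PROOF. Apply Lemma 4 with $\omega\le n^{1/3}$. In case a we have $q=1$, the two graph distributions coincide, and $\pi\le400\omega/n$. In case b, Lemma 5 gives $\pi\le40000\,\omega/(q^2n)$. In both cases $h\le C'\omega^3/n$, where $C'=20000/q^2$.

Taking $\omega=\lfloor(n/(2C'))^{1/3}\rfloor$ gives $h\le\frac12$ and $\rho\ge\omega/4$. Taking $\omega=\lceil n^{1/4}\rceil$ gives $2/\omega+h=O(n^{-1/4})$. □

THEOREM 4. *Under any noise with overlap $q\le\frac12$, where $q$ may depend on $n$, every strategy has*
$$\bar\rho=\Omega\Big(1+\frac{\log n}{\log(1/q)}\Big).$$

PROOF. Let $\omega=\lfloor\ln n/(4\ln(1/q))\rfloor$. Since $\bar\rho\ge1$, we may assume $\omega\ge3$. Note that $q^{-\omega}\le n^{1/4}$ and $\omega=O(\log n)$.

Let $\Lambda$ be the likelihood ratio of $\mathcal G_{12}(m,q,\omega)$ to $\mathcal G(m,q)$. Let $J$ be the size of the intersection of two independent uniform $(\omega-2)$-subsets of $[m]\setminus\{1,2\}$. Then $\Pr[J=j]\le(\omega^2/(m-2))^j$, and $\binom{j+2}2\le1+j\omega$ for $j\le\omega-2$. So, under $\mathcal G(m,q)$ and for large $n$,
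$$\mathsf E[\Lambda^2]=\mathsf E\Big[q^{-\binom{J+2}2}\Big]\le\frac1q\sum_{j\ge0}\Big(\frac{\omega^2n^{1/4}}{m-2}\Big)^j\le\frac2q .$$
By Cauchy–Schwarz and Lemma 4a, $\pi\le q^{-1}\sqrt{800\omega/n}=O(\sqrt\omega\,n^{-1/4})$. Hence $h=o(1/\omega)$, and Lemma 4b gives $\bar\rho\ge\omega/3$. □

Theorems 1 and 3 give the first two rows of Table 1. Theorems 2 and 4 give the other three, since $s_{\rm dense}$ runs in polynomial time when $\beta\le n^{1-\varepsilon}$. Adding Proposition 1, we obtain the following.

COROLLARY 1. *Under half-overlap noise, $s_{\rm edge}$ with an unrestricted window has $\rho=\Theta(n^{1/3})$ and $\bar\rho=\Theta(n^{1/4})$. Assuming $\mathrm{PC}_{1/2}$, no polynomial-time strategy improves either factor by more than a constant. The optimum over all strategies is $\Theta(\log n)$, and it is attained in time $n^{O(\log n)}$.*

### 5.4 Counting Every Question

Lemma 5 also limits $\texttt{benefit}$, which charges for negative answers. Here the bound holds for a whole family of cluster sizes.

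THEOREM 5. *Assume $\mathrm{PC}_q$, let the noise have overlap $q$, and fix $\varepsilon>0$. Prescribe any cluster sizes with at least $n/4$ singletons and $|c_1|\le n^{1/2-\varepsilon}$, and assign the records to clusters uniformly at random. Every polynomial-time strategy, even one that knows the sizes, has*
$$\frac{\mathsf E[F_{\rm all}(t)]}{|E^+|}=O\Big(\frac{t\,|c_1|^2}{n^2}\Big)\ \text{ for all }t,\qquad\mathsf E[\texttt{benefit}]=O\Big(\frac{|c_1|^2}n\Big).$$

PROOF. Fix $t\le\binom n2$ and a cluster $c_i$ of size $\omega\ge2$. Repeat the construction of Lemma 4 with two changes. In place of $M$, lay out the other non-singleton clusters at random; this leaves at least $m$ records for $X$. Stop the simulation after $t$ questions.

Under $\mathcal G(m,q)$, the pair $\{1,2\}$ is listed with probability at most $t/\binom m2$. By Lemma 5 and the coupling in Lemma 4b, the true run asks a pair within $c_i$ among its first $t$ questions with probability $O(t\omega^2/n^2)$. This is uniform in $i$ and $t$, because Lemma 5 can be applied to the worst choice for each $m$. Multiplying by $w_i$ and summing over $i$ proves the first bound.

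Under $s^*$, each two clusters contribute $\max\{w_i\ell_j,w_j\ell_i\}\ge\frac12(w_i\ell_j+w_j\ell_i)$ to (2). Hence $\sum_tF^*(t)\ge(n-k)|E^+|/3$, and the second bound follows. □

For comparison, take half-overlap noise, and let all non-singleton clusters have size $\omega=\lceil8\log_2n\rceil$. Consider a set of $\omega$ records whose largest intersection with a cluster has size $\omega-j$, where $j\ge1$. There are at most $n^{3j}$ such sets. Each has at least $\omega j/2$ non-matching pairs, so all of its pairs are high with probability at most $n^{-4j}$.

With probability $1-O(1/n)$, the $\omega$-cliques of high pairs are therefore exactly the non-singleton clusters. Exhaustive search then achieves $\texttt{benefit}=1$. If at least $n/4$ records are singletons, Theorem 5 holds polynomial-time strategies to $O(\log^2n/n)$ in expectation.

## 6. CONCLUSION

The value of match probabilities for progressive recall depends on the computation available. When false positives are polynomially rare, the probabilities give a constant factor in polynomial time. Under constant noise they still permit a logarithmic factor. But if planted cliques are hard to detect, efficient strategies then have the same worst-case factors, up to constants, as a strategy that ignores them. The probabilities remain useful for reducing the total number of questions, as Proposition 3 shows.

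We leave open the polynomial-time optimum when the false positive rate tends to zero more slowly than every negative power of $n$. It would also be useful to obtain the guarantee of $s_{\rm dense}$ with a running time of small degree.
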